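\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\renewcommand{\hat}{\widehat}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Tinit}{\hat{\bT}^{\rm init}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{A Short Proof of the Optimal Rate for Low Rank Tensor Completion from Noisy Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia, Yuan and Zhang showed that power iterations with a second order spectral initialization estimate a low rank tensor at the minimax rate, up to a logarithmic factor, once the number of noisy entries observed is roughly the square root of the total. In this article we give a short, self-contained proof of their theorem. The spectral norm of the sampling error, which is the main difficulty, is bounded by Hoeffding's inequality and a union bound over boxes, with no nets or chaining. All other random terms are covered by a single consequence of the matrix Bernstein inequality. The resulting sample size requirement has fewer logarithmic factors than the original and does not involve the condition number.
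\end{abstract}

\section{Introduction}

Consider an unknown tensor $\bT\in\RR^{d_1\times\cdots\times d_k}$ of order $k\ge2$, and $n$ independent observations
\begin{equation}\label{eq:model}
Y_i=T(\omega_i)+\xi_i,\qquad i=1,\ldots,n.
\end{equation}
The positions $\omega_i$ are uniform on the grid $[d_1]\times\cdots\times[d_k]$. The errors $\xi_i$ are independent of the positions and are copies of a variable $\xi$ with $\EE e^{s\xi}\le e^{s^2\sigma^2/2}$ for all real $s$. Write $d=\max_jd_j$, $D=d_1\cdots d_k$ and $M=\|\bT\|_{\ell_\infty}\vee\sigma$, and let $r$ be the largest multilinear rank of $\bT$. The task is to estimate $\bT$ in polynomial time when $n$ is far below $D$.

For matrices, \cite{KLT} obtained a root mean squared error of order $M\sqrt{rd\log d/n}$. For $k\ge3$, the guarantees of \cite{BM} and \cite{MS} apply with about $D^{1/2}$ observations but give slower rates. The gap was closed by \cite{XYZ}, whom we cite as XYZ, following the numbering of their preprint. Their main result (Theorem 4 and Corollary 2 there) is that a spectral initialization followed by power iterations yields an estimate $\hat\bT$ with
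\begin{equation}\label{eq:rate}
D^{-1/p}\|\hat\bT-\bT\|_{\ell_p}\le CM\sqrt{\frac{\alpha\,(rd\vee r^k)\log d}{n}},\qquad 1\le p\le2,
\end{equation}
with probability at least $1-d^{-\alpha}$. For well conditioned tensors and fixed $\alpha$, they require a sample size of order
$$
r^{(k-1)/2}D^{1/2}\log^{k+2}d+r^{k-1}d\log^{2k+4}d.
$$
We give a short proof of this theorem, for the same procedure and in the same generality. The two exponents of the logarithm drop to $k/2+1$ and $k+1$. The threshold prescribed in their Corollary 2 needs one proviso, which is explained in Section \ref{sec:compare}.

The hardest part of the original proof is a bound on the spectral norm of a sparse random tensor. XYZ obtain it by the method of \cite{YZ}: the test vectors are discretized and thinned, the entropy of the result is estimated at each scale, and the scales are summed. Other approaches to such bounds use separate nets for sparse and spread vectors \citep{NDT}, Gaussian comparison and chaining \citep{Boe,DW}, or a division into light and heavy terms \citep{LP,ZZ,LL}. The recent ones are sharper than our bound, and their proofs are considerably longer. That precision is unnecessary here, because the tensor norm affects the sample size but not the rate \eqref{eq:rate}.

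We therefore give up a logarithmic factor at the outset and test the tensor only against normalized indicators of boxes $S_1\times\cdots\times S_k$. There are at most $D^a$ boxes whose longest side is $a$. After symmetrization, the variance attached to any one of them is at most $1/a$ times the largest sum of squares along a fiber. The two factors of $a$ cancel in the union bound. The reduction to indicators is known for matrices \citep{BN,Lev}, and \cite{BL} combined such a reduction with Chernoff's bound for randomly signed graphs. Our argument is a tensor version of that idea. Indicator test tensors also appear in \cite{CMRT} and \cite{LP}.

For the initialization, XYZ apply a decoupling theorem for $U$-statistics and then intersect seven events. We apply one matrix inequality three times to the quadratic part of the statistic and absorb the linear part into the signal, which also removes the condition number. Here we use the classical device of averaging over splits of the sample \citep[Section 6.1]{Ver}, and the fact that the linear part involves only projected noise, which is also exploited by \cite{ZC}.

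For the iterations, we track the part of the signal missed by the current subspaces. One inequality then gives both the contraction and the final error, replacing Wedin's theorem and the separate Lemma 3 of XYZ. This step is adapted from \cite{ZX} and \cite{LRYZ}. The error bound of the latter is stated through a noise level no smaller than the tensor spectral norm. That is too large under sparse sampling, so we give the argument in full. Apart from textbook facts, the only result we quote is the matrix Bernstein inequality.

Section \ref{sec:meth} recalls the estimator. Section \ref{sec:prelim} states the probabilistic bounds and Section \ref{sec:main} the performance bounds. The proofs are in Section \ref{sec:proofs} and the Appendix.

\section{Methodology}\label{sec:meth}

\subsection{Background and notation}

We assume $d\ge2$ and $\bT\ne0$. The constants $C,C_1,\ldots$ and those implied by $\lesssim$ depend on $k$ only. We write $\|\cdot\|_{\ell_p}$ for entrywise norms and $\|B\|_{2,\infty}$ for the largest Euclidean norm of a row of $B$. The spectral norm of a vector, matrix or tensor is $\|\cdot\|$. Thus $\|\bX\|$ is the maximum of $\langle\bX,u_1\otimes\cdots\otimes u_k\rangle$ over unit vectors $u_j$.

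A mode-$j$ fiber is a line of the grid along which only the $j$th index varies. The flattening $\calM_j(\bX)$ is the $d_j\times(D/d_j)$ matrix with one column for each such fiber. Put $A_j=\calM_j(\bT)$. Let $r_j$ be its rank, so that $r=\max_jr_j$, and let the columns of $U_j$ be an orthonormal basis of its column space. Let $\Lambda$ be the smallest nonzero singular value among $A_1,\ldots,A_k$. The coherence, condition number and spikiness of $\bT$ are
$$
\mu=\max_j\frac{d_j}{r_j}\|U_j\|_{2,\infty}^2,\qquad
\kappa=\max_j\frac{\|A_j\|}{\Lambda},\qquad
\beta=\frac{D^{1/2}\|\bT\|_{\ell_\infty}}{\|\bT\|_{\ell_2}}.
$$
Since $\Lambda^2\|U_j\|_{2,\infty}^2\le\|A_j\|_{2,\infty}^2\le\beta^2\|\bT\|_{\ell_2}^2/d_j\le\beta^2\kappa^2\Lambda^2r_j/d_j$, we have
\begin{equation}\label{eq:mu}
1\le\mu\le\beta^2\kappa^2.
\end{equation}

For matrices $W_1,\ldots,W_k$, let $W_{-j}$ be the Kronecker product of all but $W_j$. If the matrices in $V=(V_1,\ldots,V_k)$ have orthonormal columns, put $P_{V_j}=V_jV_j^\top$, and let $\Pi_V$ be the orthogonal projection of tensors that applies $P_{V_j}$ in mode $j$ for every $j$. Then $\calM_j(\Pi_V\bX)=P_{V_j}\calM_j(\bX)V_{-j}V_{-j}^\top$. In particular $\Pi_U\bT=\bT$ gives
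\begin{equation}\label{eq:tucker}
A_j=A_jU_{-j}U_{-j}^\top.
\end{equation}

\subsection{Estimation via power iterations}

Let $\be_\omega$ be the indicator tensor of the position $\omega$. The procedure works with the unbiased estimate
$$
\Tinit=\frac Dn\sum_{i=1}^nY_i\be_{\omega_i}
$$
and a tuple $V$, which starts at some $V^{(0)}$. One iteration runs through $j=1,\ldots,k$ and replaces $V_j$ by the leading left singular vectors of $\calM_j(\Tinit)V_{-j}$, keeping the number of columns. After $m$ iterations the output is $\Pi_V\Tinit$, which is zero if some $V_j$ is empty. XYZ write the update with $r_j$ singular vectors. The two conventions coincide in Theorem \ref{th:power} and Corollary \ref{co:main}, and the proof of Theorem \ref{th:general} covers both.

\subsection{Spectral initialization}

The matrices $X_i=DY_i\calM_j(\be_{\omega_i})$ have mean $A_j$. Hence the statistic
$$
\hat N_j=\frac1{n(n-1)}\sum_{i\ne i'}X_iX_{i'}^\top,
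$$
due to \cite{XY}, is unbiased for $N_j=A_jA_j^\top$. Given a threshold $\lambda>0$, let $V_j^{(0)}$ consist of the eigenvectors of $\hat N_j$ whose eigenvalues exceed $\lambda^2$. We denote by $\hat\bT$ the output of the power iterations started from this value.

\section{Preliminary Bounds}\label{sec:prelim}

Fix $\alpha\ge1$ and $n\ge2$, and set
$$
q=2k\alpha\log d,\qquad \theta=\frac{qD}n,\qquad \bZ=\Tinit-\bT,\qquad E_j=\calM_j(\bZ).
$$
For a random scalar, vector, matrix or tensor $X$, write $[X]_q=(\EE\|X\|^q)^{1/q}$. By Markov's inequality, $\|X\|\le e[X]_q$ with probability at least $1-e^{-q}$.

\subsection{Bounding the spectral norm of $\Tinit-\bT$}

\begin{theorem}\label{th:init}
Under the model \eqref{eq:model}, $[\bZ]_q\lesssim M(\sqrt{\theta d}+\theta)\log^{k/2}d$.
\end{theorem}

The term $\theta$ reflects the size of a single rescaled observation, and it dominates when the sample is sparse. It is damped when the noise is multiplied by a fixed matrix with short rows.

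\begin{proposition}\label{pr:matrix}
For every deterministic matrix $B$ with $D/d_j$ rows and at most $D$ columns,
$$
[E_jB]_q\lesssim M\sqrt\theta\big(\sqrt{d_j}\,\|B\|+\|B\|_{\ell_2}\big)+M\theta\|B\|_{2,\infty}.
$$
\end{proposition}

\subsection{Comparing $\hat N_j$ with $N_j$}

Expanding each $X_i$ around its mean gives
\begin{equation}\label{eq:expand}
\hat N_j=N_j+E_jA_j^\top+A_jE_j^\top+R_j,\qquad
R_j=\frac1{n(n-1)}\sum_{i\ne i'}(X_i-A_j)(X_{i'}-A_j)^\top.
\end{equation}
Put $\delta=\max_j\|E_jU_{-j}\|$ and $\rho^2=2\delta^2+\max_j\|R_j\|$.

\begin{theorem}\label{th:N}
For every $j$, $[R_j]_q\lesssim M^2\theta(d+D^{1/2}+\theta)$. Moreover, in the semidefinite order,
\begin{equation}\label{eq:sandwich}
\tfrac12N_j-\rho^2I\preceq\hat N_j\preceq\tfrac32N_j+\rho^2I.
\end{equation}
\end{theorem}

\section{Performance Bounds for $\hat\bT$}\label{sec:main}

Theorems \ref{th:init} and \ref{th:N} lead to two noise levels, one for the iterations and one for the initialization:
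$$
\zeta_n=Mr^{(k-2)/2}(\sqrt{\theta d}+\theta)\log^{k/2}d,\qquad
\lambda_n=\zeta_n+M\theta^{1/2}D^{1/4}.
$$

\subsection{General risk bound}

The first bound makes no assumption on signal strength or coherence.

\begin{theorem}\label{th:general}
There are constants $C_1,C$ such that, if $\lambda\ge C_1\lambda_n$, then with probability at least $1-d^{-\alpha}$, for any number of iterations and all $1\le p\le2$,
$$
D^{-1/p}\|\hat\bT-\bT\|_{\ell_p}\le C\lambda\sqrt{r/D}.
$$
\end{theorem}

\subsection{Minimax optimality}

The next theorem and its corollary form the main result. Write $\tau=M/\Lambda$.

\begin{theorem}\label{th:power}
There are constants $C_2,C$ with the following property. Suppose that
\begin{equation}\label{eq:n}
n\ge C_2\alpha\max\Big\{\mu^{k-1}d\log d,\ \ \tau^2r^{k-2}dD\log^{k+1}d,\ \ \tau r^{(k-2)/2}D\log^{k/2+1}d\Big\}.
\end{equation}
Then, with probability at least $1-d^{-\alpha}$, the output of $m\ge3k\log d$ power iterations satisfies \eqref{eq:rate} simultaneously for all initial values with
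\begin{equation}\label{eq:start}
\max_j\big\|P_{V_j^{(0)}}-P_{U_j}\big\|\le\tfrac12.
\end{equation}
\end{theorem}

\begin{corollary}\label{co:main}
Suppose that \eqref{eq:n} holds and that $n\ge C_2\alpha\tau^2D^{3/2}\log d$, with $C_2$ large enough. Then the interval $[C_1\lambda_n,\Lambda/4]$ is nonempty. For any $\lambda$ in it and any $m\ge3k\log d$, with probability at least $1-d^{-\alpha}$, each $V_j^{(0)}$ consists of exactly the $r_j$ leading eigenvectors of $\hat N_j$, and $\hat\bT$ satisfies \eqref{eq:rate}.
\end{corollary}

In particular no threshold is needed when the ranks are known. If $\kappa$ and $MD^{1/2}/\|\bT\|_{\ell_2}$ are bounded, then $\mu=O(1)$ and $\tau^2=O(r/D)$, which gives the sample size announced in the introduction.

For completeness we include the matching lower bound, with a constant that depends on $k$.

\begin{theorem}\label{th:lower}
Let $\xi\sim N(0,\sigma^2)$, $r_0\le\min_jd_j$ and $n\ge L:=r_0d\vee r_0^k$. Let $\Theta$ be the set of tensors with $r\le r_0$, $\beta=1$ and $\|\bT\|_{\ell_\infty}\le M_0$. For every estimator $\widetilde\bT$ and $1\le p\le2$,
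$$
\sup_{\bT\in\Theta}\PP_{\bT}\Big\{D^{-1/p}\|\widetilde\bT-\bT\|_{\ell_p}\ge2^{-k/2-4}(M_0\wedge\sigma)\sqrt{L/n}\Big\}\ge\tfrac18.
$$
\end{theorem}

\subsection{Comparison with the original statements}\label{sec:compare}

Theorem 4 and Corollary 2 of XYZ both require $n$ to be at least a large multiple of each of
$$
\alpha(\beta\kappa)^{2(k-1)}d\log d,\qquad
\alpha^2\tau^2r^{k-2}dD\log^{2k+4}d,\qquad
\alpha\tau r^{(k-2)/2}D\log^{k+2}d,
$$
and of a further term involving $\kappa^2$. Their corollary adds $\alpha^3\tau^2D^{3/2}\log^{k+2}d$. By \eqref{eq:mu}, these requirements imply ours term by term. Their threshold is
$$
\lambda=\gamma\alpha^{3/2}M\Big(\kappa r^{(k-2)/2}\sqrt{dD/n}+D^{3/4}/\sqrt n+r^{(k-2)/2}D/n\Big)\log^{k+2}d,
$$
which exceeds $C_1\lambda_n$ once $\gamma$ is large. Their Theorem 3 gives the bound $C\gamma\kappa\lambda\sqrt{r/D}$, so it follows from Theorem \ref{th:general}.

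Corollary \ref{co:main} covers this threshold whenever $\lambda\le\Lambda/4$. XYZ use their corollary under a hypothesis of this form when proving their Theorem 3, but its printed statement omits it. Some such hypothesis is necessary. Take $k=3$, $d_j=d$, $\bT\equiv1$ and $\sigma=1$, so that $\Lambda=d^{3/2}$. The printed condition allows $n\asymp d^{3/2}\log^5d$. Then $\lambda_n=o(\Lambda)$ while $\lambda\asymp\Lambda\log^{5/2}d$, and by \eqref{eq:sandwich} no eigenvector is retained, with high probability. Under the printed sample size condition alone, Corollary \ref{co:main} still gives \eqref{eq:rate}, either with the threshold $C_1\lambda_n$ or with the $r_j$ leading eigenvectors.

\section{Proofs}\label{sec:proofs}

Note that $e^q\ge d^{2k}\ge2^kD$. Also, $D^{-1/p}\|\cdot\|_{\ell_p}$ is nondecreasing in $p$, so it suffices to prove upper bounds for $p=2$ and lower bounds for $p=1$. We use three standard facts.

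First, let $K=3M$ and let $g$ be an independent standard normal variable. We have $\EE e^{\xi^2/(4M^2)}=\EE e^{g\xi/(\sqrt2M)}\le\EE e^{g^2/4}=\sqrt2$. Since $Y_i^2\le2M^2+2\xi_i^2$,
\begin{equation}\label{eq:subg}
\EE\big(e^{Y_i^2/K^2}\mid\omega_i\big)\le e^{1/4}\sqrt2\le2.
\end{equation}
Second, for $X\ge0$ and $a,b\ge0$,
\begin{equation}\label{eq:tail}
\PP(X>a\sqrt t+bt)\le e^{q-t}\ \text{ for all }t\ge q
\quad\Longrightarrow\quad[X]_q\le2(a\sqrt q+bq).
\end{equation}
Indeed, $X$ is stochastically dominated by $a\sqrt{q+w}+b(q+w)$, where $w$ is standard exponential and $[w]_q\le q$.

Third, let $\bG=\sum_i\varepsilon_iY_i\be_{\omega_i}$, where the $\varepsilon_i$ are independent random signs. Symmetrization \citep[Lemma 6.3]{LT} gives
\begin{equation}\label{eq:sym}
[\bZ]_q\le\frac{2D}n[\bG]_q,\qquad[E_jB]_q\le\frac{2D}n[\calM_j(\bG)B]_q.
\end{equation}

\subsection{Proof of Theorem \ref{th:init}}

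\paragraph{Reduction to boxes.}
Let $x$ be a vector with at most $d$ entries, and let $h$ be the maximum of $|\langle x,1_S\rangle|/\sqrt{|S|}$ over nonempty sets $S$. The $s$th largest positive entry of $x$ is at most the average of the $s$ largest, hence at most $h/\sqrt s$. The same holds for $-x$, so $\|x\|^2\le2h^2\log(ed)$. In other words, restricting a linear form from unit vectors to normalized indicators loses a factor of at most $\sqrt{2\log(ed)}$. Applying this to the $k$ arguments of $\bG$ in turn gives
$$
\|\bG\|\le\big(2\log(ed)\big)^{k/2}\max_Q|G_Q|,\qquad
G_Q=\frac1{\sqrt{|Q|}}\sum_{i:\,\omega_i\in Q}\varepsilon_iY_i,
$$
where $Q$ ranges over the nonempty boxes $S_1\times\cdots\times S_k$ with $S_j\subseteq[d_j]$.

\paragraph{The union bound.}
Condition on the data, and let $F^2$ be the maximum of $\sum_{i:\,\omega_i\in f}Y_i^2$ over all fibers $f$ of all modes. A box with $\max_j|S_j|=a$ is covered by $|Q|/a$ fibers, so $G_Q$ is a Rademacher sum with variance at most $F^2/a$. There are at most $D^a$ such boxes, because each $S_j$ is the range of a map $[a]\to[d_j]$. By Hoeffding's inequality, for $t\ge q$,
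$$
\PP_\varepsilon\Big(\max_Q|G_Q|>F\sqrt{2t}\Big)\le\sum_{a\ge1}2D^ae^{-at}\le4De^{-t}\le e^{q-t}.
$$
Applying \eqref{eq:tail} and then integrating over the data, we get $[\bG]_q\lesssim\sqrt q\,[F]_q\log^{k/2}d$.

\paragraph{Bounding $F$.}
A given fiber $f$ contains $\omega_i$ with probability at most $d/D$. By \eqref{eq:subg},
$$
\EE\exp\Big(K^{-2}\sum_{i:\,\omega_i\in f}Y_i^2\Big)\le(1+d/D)^n\le e^{qd/\theta}.
$$
There are at most $kD\le e^q$ fibers, so $\PP\big(F^2>K^2(1+d/\theta)t\big)\le e^{q-t}$ for $t\ge q$. Hence $[F]_q\lesssim M\sqrt{q(1+d/\theta)}$ by \eqref{eq:tail}. Now \eqref{eq:sym} gives $[\bZ]_q\lesssim M\theta\sqrt{1+d/\theta}\,\log^{k/2}d$. \qed

\subsection{Proof of Theorem \ref{th:N}}

For a set $J\subset[n]$ of size $\lfloor n/2\rfloor$, let $E$ and $E'$ be the averages of $X_i-A_j$ over $J$ and over its complement. By symmetry, $R_j$ is the average of $EE'^\top$ over all such $J$. It therefore suffices to bound $[EE'^\top]_q$ for one $J$.

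The matrices $E$ and $E'$ are independent, and each is built from at least $n/3$ observations, so Proposition \ref{pr:matrix} applies to both. Condition on $E'$ and take $B=E'^\top$. This matrix has $d_j$ columns, so $\|B\|_{\ell_2}\le\sqrt{d_j}\|B\|$. Writing $e_c$ for the coordinate vectors, we obtain
$$
[EE'^\top]_q\lesssim M\sqrt{\theta d_j}\,[E']_q+M\theta\,\big[\max_c\|E'e_c\|\big]_q.
$$
Applied to $E'$ with $B=I$ and with $B=e_c$, the proposition gives
\begin{align*}
[E']_q&\lesssim M\big(\sqrt{\theta d_j}+\sqrt{\theta D/d_j}+\theta\big),\\
\big[\max_c\|E'e_c\|\big]_q\le D^{1/q}\max_c[E'e_c]_q&\lesssim M\big(\sqrt{\theta d_j}+\theta\big).
\end{align*}
Substituting and using $2\sqrt{\theta d_j}\le\theta+d_j$ proves the first claim.

For the second, let $x$ be a unit vector and $y=\|A_j^\top x\|$, so that $x^\top N_jx=y^2$. By \eqref{eq:tucker}, $|x^\top E_jA_j^\top x|\le\delta y$. Then \eqref{eq:expand} gives $|x^\top\hat N_jx-y^2|\le2\delta y+\|R_j\|\le y^2/2+\rho^2$. \qed

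\subsection{Proof of Theorem \ref{th:power}}

We need two facts of linear algebra, which are proved in the Appendix.

\begin{lemma}\label{le:alg}
(a) If each $W_l$ has $d_l$ rows and at most $s$ columns, then
$$
\|E_jW_{-j}\|\le s^{(k-2)/2}\|\bZ\|\prod_{l\ne j}\|W_l\|.
$$
(b) If each $V_l$ has at most $r$ orthonormal columns, then
$$
\|\Pi_V\Tinit-\bT\|_{\ell_2}\le\sqrt r\Big(\|E_1V_{-1}\|+\sum_{j=1}^k\|(I-P_{V_j})A_j\|\Big).
$$
\end{lemma}

Put $\zeta=r^{(k-2)/2}\|\bZ\|$. Let $\calE$ be the event that each of the $2k+1$ variables $\|\bZ\|$, $\|E_jU_{-j}\|$ and $\|R_j\|$ is at most $e$ times its $L^q$ norm. Then $\PP(\calE)\ge1-(2k+1)e^{-q}\ge1-d^{-\alpha}$. On $\calE$, Lemma \ref{le:alg}(a) and Theorems \ref{th:init} and \ref{th:N} give
\begin{equation}\label{eq:event}
\delta\le\zeta\lesssim\zeta_n,\qquad\rho\lesssim\lambda_n.
\end{equation}
From now on we argue deterministically on $\calE$. For $C_2$ large, \eqref{eq:n} implies
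\begin{equation}\label{eq:snr}
k2^{k+1}\zeta\le\Lambda,\qquad n\ge q\mu^{k-1}d.
\end{equation}

\paragraph{One update.}
Suppose that $\|P_{V_l}-P_{U_l}\|\le\eta\le1/2$ for all $l$. In $V_{-j}$, replace the factors $V_l$ by $P_{U_l}V_l$ one at a time. Each step changes one factor by at most $\eta$ in norm, and the end result is $U_{-j}U_{-j}^\top V_{-j}$. By Lemma \ref{le:alg}(a),
\begin{equation}\label{eq:noise}
\|E_jV_{-j}\|\le\delta+k\zeta\eta.
\end{equation}
Let $P$ be the projection onto the updated $V_j$. Then $P(A_j+E_j)V_{-j}$ is a best approximation of $(A_j+E_j)V_{-j}$ in spectral norm among matrices of rank at most $r_j$. Comparing it with $A_jV_{-j}$ gives
$$
\|(I-P)A_jV_{-j}\|\le\|(I-P)(A_j+E_j)V_{-j}\|+\|E_jV_{-j}\|\le2\|E_jV_{-j}\|.
$$
The singular values of the square matrix $U_{-j}^\top V_{-j}$ are at least $(1-\eta)^{k-1}\ge2^{1-k}$. So by \eqref{eq:tucker} the left side is at least $2^{1-k}\|(I-P)A_j\|$. Since $P$ and $P_{U_j}$ have the same rank, we conclude that
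\begin{equation}\label{eq:step}
\Lambda\|P-P_{U_j}\|=\Lambda\|(I-P)U_j\|\le\|(I-P)A_j\|\le2^k(\delta+k\zeta\eta).
\end{equation}

\paragraph{Iterating.}
Define $\eta_0=1/2$, $b_t=\delta+k\zeta\eta_t$ and $\eta_{t+1}=2^kb_t/\Lambda$. By \eqref{eq:snr} and $\delta\le\zeta$ we have $\eta_1\le\eta_0$, so both sequences are nonincreasing. Also $b_{t+1}\le\delta+b_t/2$, whence $b_t\le2\delta+2^{-t}k\zeta$. By \eqref{eq:start}, \eqref{eq:step} and induction, all the errors $\|P_{V_l}-P_{U_l}\|$ are at most $\eta_t$ during iteration $t+1$ and at most $\eta_{t+1}$ at its end. We insert \eqref{eq:noise} and the last inequality of \eqref{eq:step}, with $\eta=\eta_{m-1}$, into Lemma \ref{le:alg}(b). After $m$ iterations this gives
$$
\|\Pi_V\Tinit-\bT\|_{\ell_2}\le\sqrt r\,(1+k2^k)\,b_{m-1}\lesssim\sqrt r\,(\delta+2^{-m}\zeta).
$$

\paragraph{The rate.}
The matrix $B=U_{-j}$ has $\|B\|=1$ and $\|B\|_{\ell_2}^2\le r^{k-1}$. By \eqref{eq:snr}, it also satisfies $\theta\|B\|_{2,\infty}^2\le\theta(\mu r)^{k-1}d/D\le r^{k-1}$. Proposition \ref{pr:matrix} therefore gives $\delta\lesssim M\sqrt{\theta(d\vee r^{k-1})}$ on $\calE$. Finally, $\theta\le D\le d^k$ implies $\zeta\lesssim d^{3k/2}M\sqrt\theta$, while $2^{-m}\le d^{-2k}$. The $\ell_2$ error is thus at most $CM\sqrt{\theta(rd\vee r^k)}$, which is \eqref{eq:rate}. \qed

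\subsection{Proofs of Corollary \ref{co:main} and Theorem \ref{th:general}}

We work on $\calE$, where \eqref{eq:event} holds for every $n\ge2$. Choose $C_1$ so that $\lambda\ge C_1\lambda_n$ implies $\rho\vee\zeta\le\lambda$. By the upper bound in \eqref{eq:sandwich}, at most $r_j$ eigenvalues of $\hat N_j$ exceed $\lambda^2$, so $V_j^{(0)}$ has at most $r_j$ columns. A unit vector $x$ orthogonal to these columns has $x^\top\hat N_jx\le\lambda^2$, so the lower bound in \eqref{eq:sandwich} gives $\|A_j^\top x\|^2\le4\lambda^2$. That is,
\begin{equation}\label{eq:init}
\big\|(I-P_{V_j^{(0)}})A_j\big\|\le2\lambda.
\end{equation}

\paragraph{Corollary \ref{co:main}.}
For $C_2$ large, the conditions on $n$ give $C_1\lambda_n\le\Lambda/4$ directly from the definition of $\lambda_n$. If $\lambda\le\Lambda/4$, then \eqref{eq:init} gives $\|(I-P_{V_j^{(0)}})U_j\|\le1/2$. This forces $V_j^{(0)}$ to have exactly $r_j$ columns, and \eqref{eq:start} follows. The conclusion of Theorem \ref{th:power} was proved on the same event $\calE$, so it applies. \qed

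\paragraph{Theorem \ref{th:general}.}
Let $\Delta=\hat\bT-\bT$ and $\Delta_0=\Pi_{V^{(0)}}\Tinit-\bT$. By Lemma \ref{le:alg} and \eqref{eq:init}, $\|\Delta_0\|_{\ell_2}\lesssim\sqrt r\lambda$. Each update maximizes $\|\Pi_V\Tinit\|_{\ell_2}$ over $V_j$, so it cannot increase the distance from $\Pi_V\Tinit$ to $\Tinit$. Hence $\|\Delta-\bZ\|_{\ell_2}\le\|\Delta_0-\bZ\|_{\ell_2}$. The tensor $\Delta-\Delta_0$ is fixed by some $\Pi_W$ in which each $W_l$ has at most $2r$ columns. Therefore
$$
\|\Delta\|_{\ell_2}^2-\|\Delta_0\|_{\ell_2}^2\le2\langle\bZ,\Delta-\Delta_0\rangle
\le2\|\Pi_W\bZ\|_{\ell_2}\big(\|\Delta\|_{\ell_2}+\|\Delta_0\|_{\ell_2}\big).
$$
By Lemma \ref{le:alg}(a), $\|\Pi_W\bZ\|_{\ell_2}\le\sqrt{2r}\,\|E_1W_{-1}\|\lesssim\sqrt r\zeta$. It follows that $\|\Delta\|_{\ell_2}\lesssim\sqrt r\lambda$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

We use Assouad's method \citep[Chapter 2]{Tsy}. Assume $d_1=d$ and $M_0\wedge\sigma>0$. Let $(m_1,\ldots,m_k)$ be $(d,r_0,1,\ldots,1)$ or $(r_0,\ldots,r_0)$, whichever has product $L$. Cutting each $[d_j]$ into $m_j$ nearly equal parts divides the grid into $L$ boxes $Q$, each with $|Q|\le2^kD/L$. For signs $s_Q$, the tensor $\bT_s=h\sum_Qs_Q1_Q$ with $h=2^{-k/2-1}(M_0\wedge\sigma)\sqrt{L/n}$ lies in $\Theta$.

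If $s$ and $s'$ differ only at $Q$, the Kullback--Leibler divergence between the two laws of the data is $2nh^2|Q|/(D\sigma^2)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So for uniformly random $s$, any guess of $s_Q$ is wrong with probability at least $1/4$.

Guess $s_Q$ by the sign of the sum of $\widetilde\bT$ over $Q$, and let $w\in[0,1]$ be the fraction of the grid covered by wrongly guessed boxes. Then $D^{-1}\|\widetilde\bT-\bT_s\|_{\ell_1}\ge hw$. Since $\EE w\ge1/4$, we have $\PP(w\ge1/8)\ge1/8$, and the same then holds for some fixed $s$. \qed

\appendix

\section{Matrix Bernstein Inequality}

\begin{lemma}[{\citealp[Theorem 6.2]{Tro}}]\label{le:bern}
Let $\Xi_1,\ldots,\Xi_n$ be independent, centered, symmetric $s\times s$ random matrices. Suppose that $\EE\,\Xi_i^l\preceq\frac{l!}2R^{l-2}\Sigma$ for all integers $l\ge2$, and put $v=n\|\Sigma\|$. Then, for $u>0$,
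$$
\PP\Big(\lambda_{\max}\Big(\sum_i\Xi_i\Big)\ge u\Big)\le s\exp\Big(-\frac{u^2}{2(v+Ru)}\Big).
$$
In particular, the right side is at most $se^{-t}$ when $u=\sqrt{2vt}+2Rt$.
\end{lemma}

\section{Proof of Proposition \ref{pr:matrix}}

Let $b=\|B\|_{2,\infty}$. The matrix $B_i=\calM_j(\be_{\omega_i})B$ consists of a uniformly chosen row of $B$, placed in a uniformly chosen one of $d_j$ rows. Hence
$$
H_i=\begin{pmatrix}0&B_i\\B_i^\top&0\end{pmatrix}
\qquad\text{satisfies}\qquad
\|H_i\|\le b,\quad
\EE H_i^2=\frac1D\begin{pmatrix}\|B\|_{\ell_2}^2I&0\\0&d_jB^\top B\end{pmatrix}.
$$
Put $\Xi_i=\varepsilon_iY_iH_i$, so that $\lambda_{\max}(\sum_i\Xi_i)=\|\calM_j(\bG)B\|$. The odd moments of $\Xi_i$ vanish. For even $l\ge2$ we have $H_i^l\preceq b^{l-2}H_i^2$, and \eqref{eq:subg} gives $\EE(Y_i^l\mid\omega_i)\le(l/2)!\,K^l\le\frac{l!}2K^l$. Lemma \ref{le:bern} therefore applies with $s\le2D\le e^q$, $R=Kb$ and $\Sigma=K^2\EE H_1^2$. Together with \eqref{eq:tail}, it gives
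$$
[\calM_j(\bG)B]_q\lesssim M\sqrt{qn/D}\,\big(\sqrt{d_j}\,\|B\|+\|B\|_{\ell_2}\big)+Mqb.
$$
The claim follows from \eqref{eq:sym}. \qed

\section{Proof of Lemma \ref{le:alg}}

(a) Let $x$ and $y$ be unit vectors, and regard $y$ as a tensor of order $k-1$ with sides at most $s$. Splitting $y$ into its fibers in one mode writes it as a sum of at most $s^{k-2}$ rank one tensors $y_f$ with $\sum_f\|y_f\|_{\ell_2}^2=1$. Each $W_{-j}y_f$ again has rank at most one, so
$$
|x^\top E_jW_{-j}y_f|\le\|\bZ\|\,\|y_f\|_{\ell_2}\prod_{l\ne j}\|W_l\|.
$$
Sum over $f$ and apply the Cauchy--Schwarz inequality.

(b) Write $\Pi_V\Tinit-\bT=\Pi_V\bZ+(\Pi_V\bT-\bT)$. The first term has $\ell_2$ norm $\|V_1^\top E_1V_{-1}\|_{\ell_2}$. Applying the $k$ projections one at a time bounds the $\ell_2$ norm of the second by $\sum_j\|(I-P_{V_j})A_j\|_{\ell_2}$. Each of these $k+1$ matrices has rank at most $r$, so its $\ell_2$ norm is at most $\sqrt r$ times its spectral norm. \qed

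\end{document}
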